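# The Price of Position: Size Bounds for Coordinate-Free Fourier Neural Operators on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a Fourier Neural Operator (FNO) without positional encoding must be to multiply its input by a monomial $x^\alpha$ on the $d$-torus. This is the task for which the paper introducing the Kolmogorov–Arnold Neural Operator (KANO) asserts a super-exponential cost. Our inputs are Gaussian fields whose covariance departs from stationarity by a non-degenerate term of relative order $-\beta$, and $\varepsilon$ is the root-mean-square error. Let $q=4$ if some $\alpha_j$ is odd and $q=2$ otherwise. For ReLU networks with bounded depth and polynomially bounded weights, the optimal size is $\varepsilon^{-qd/(d-2\beta)}$ up to logarithms if $\beta<d/2$, and $\exp(\Theta(\varepsilon^{-q}))$ if $\beta=d/2$. If $\beta>d/2$, no size suffices. The exponential lower bound holds at every depth, even with weights exponential in a power of the size. All our lower bounds survive positional encoding when the examples are randomly translated. On one such task, KANO needs $O(\varepsilon^{-4})$ parameters while FNO needs $\exp(\Omega(\varepsilon^{-2}))$.

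## 1 Introduction

Many physical laws have coefficients that vary in space, whereas the layers of an FNO (Li et al., 2021) treat all points alike. Lee et al. (2025) argue that this mismatch is severe. They assert that multiplication by a monomial already forces super-exponential size, and they propose KANO as a remedy. Their argument charges one particular map the worst-case cost of a Lipschitz map, so it does not establish a lower bound. It does raise a precise question: *when a network must infer position from its input, how many parameters does that take?*

Existing theory does not answer this. The exponential lower bounds of Lanthaler & Stuart (2023) and Lanthaler (2024), and the packing bounds of Liu & Shen (2026), concern hard members of large classes of nonlinear operators. Lanthaler et al. (2023) point out that positional encoding is what lets an FNO break translation equivariance. Wang et al. (2023) bound the error of equivariant models from below, but their bounds do not involve model size. In spatial statistics, Zhang (2004), Anderes (2010) and Bolin & Kirchner (2023) determine when one sample can distinguish two Matérn-type laws, with no limit on computation.

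The main obstacle is the skip connection. It carries every frequency of the input into the nonlinearities, so one cannot argue that an FNO sees only its retained modes. We overcome this with communication complexity, and make three contributions.

- First, we prove a size lower bound for every variable-coefficient linear differential operator with bounded coefficients, on sufficiently smooth Gaussian inputs. It allows skip connections and any lifting and projection networks, whose role Lee et al. leave open in their Remark 1.
- Second, for monomials we construct nearly matching FNOs. The cost is polynomial, exponential or infinite according to the input law, and it can also be finite but larger than any prescribed rate. The exponents depend on the parity of the monomial and not on its degree.
- Finally, we give an explicit one-dimensional task with an exponential gap in parameter count between FNO and KANO.

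Communication arguments have been used for graph networks (Loukas, 2020) and transformers (Sanford et al., 2023), and we rely on an inequality of Hadar et al. (2019). To our knowledge, the new step is to decompose a translation of a Gaussian field into changes of correlation between disjoint regions.

## 2 Background

### 2.1 Fourier Neural Operator

We use normalized measure on $\mathbb T^d=[-\pi,\pi)^d$. Write $e_\xi=e^{i\xi\cdot x}$, $\tau_yu=u(\cdot-y)$, $D=-i\nabla$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Let $P_m$ project onto $|\xi|\le m$. An unmarked norm is the $L^2$ norm or the operator norm on $L^2$.

An FNO $\Psi$ of depth $L$ maps $v_0=u$ to $v_L$ through

$$v_k=\sigma\Big(W_kv_{k-1}+\sum_{\xi\in\Xi_k}R_k(\xi)\,\hat v_{k-1}(\xi)\,e_\xi+b_k\Big).\tag{1}$$

The activation $\sigma$ is fixed and Lipschitz, and is omitted in the last layer. Each $\Xi_k$ is finite and symmetric, and $R_k(-\xi)=\overline{R_k(\xi)}$. Lifting and projection networks are layers with $\Xi_k=\emptyset$.

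The FNO is **coordinate-free** if its biases $b_k$ are constant. In general we let them be arbitrary bounded functions of $x$, which covers positional encodings. We use three measures of cost:

- the **size** $N$ counts real matrix entries and bias components;
- $B\ge2$ bounds all weights and biases in modulus;
- $n=\max\{1,\sum_k|\Xi_k|\dim v_{k-1}\}\le N$ counts the real Fourier coefficients that the network reads.

For a target $\mathcal G$ and a random input $u$, set

$$\operatorname{err}(\Psi)^2=\int_{\mathbb T^d}\mathbb E\,\|\Psi(\tau_yu)-\tau_y\mathcal Gu\|^2\,dy.\tag{2}$$

A coordinate-free FNO commutes with translations, so for it (2) is the ordinary error $\mathbb E\|\Psi(u)-\mathcal Gu\|^2$. For other networks, (2) is the error when each input and its label are translated by a common unknown shift.

Our main targets are the **position operators** $\mathcal M_\alpha u=x^\alpha u$ with $\alpha\ne0$.

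### 2.2 Gaussian Inputs

For a symbol $p(x,\xi)$, define $\operatorname{Op}(p)e_\xi=p(\cdot,\xi)e_\xi$. Write $p\in S^r$ if $|\partial_x^{\gamma'}\partial_\xi^\gamma p|\le C_{\gamma,\gamma'}\langle\xi\rangle^{r-|\gamma|}$ on $\mathbb T^d\times\mathbb R^d$ for all $\gamma,\gamma'$.

Fix a smoothness $s>0$, and put $a=s+d/2$ and $\Lambda=\langle D\rangle^{-a}$. A **law of order $\beta\ge0$** is a real Gaussian measure

$$\mu=\mathcal N(0,\Lambda\Sigma\Lambda),\qquad \Sigma=\mathrm{Id}+\operatorname{Op}(p)\succeq c_0>0,\qquad p\in S^{-\beta}.$$

Its samples lie in $H^t$ for every $t<s$. The case $p=0$ is the stationary Matérn field.

The Fourier coefficient $\hat p(l,\xi)$ in $x$ correlates the modes $\xi$ and $\xi+l$ of the input. We measure these correlations by

$$I(m)=1+\sum_{|\xi|\le m}\|\nabla_xp(\cdot,\xi)\|^2,\qquad J_l(m)=\sum_{|\xi|\le m}|\hat p(l,\xi)|^2.$$

Here $I(m)$ plays the role of Fisher information about position. The law is **non-degenerate** if some finite set $S\subset\mathbb Z^d\setminus\{0\}$ generates $\mathbb Z^d$ and satisfies $|\hat p(l,\xi)|\gtrsim|\xi|^{-\beta}$ for $l\in S$ and large $\xi$. Section 5 gives examples.

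Constants, including those in $\lesssim$ and $\asymp$, may depend on the law, the target and $\sigma$. They never depend on the network or on $\varepsilon$.

## 3 Theoretical Analysis of FNO's Position Bottleneck

### 3.1 Where the Bottleneck Lies

A uniform $L^2$ error over a ball of inputs cannot produce a super-exponential rate. A coordinate-free FNO sends constants to constants, so it never approximates $\mathcal M_\alpha1=x^\alpha$. With a coordinate channel, $x^\alpha u(x)$ is a pointwise product, and $O(\log(1/\varepsilon))$ ReLU weights suffice on bounded inputs (Yarotsky, 2017).

The mean-square error (2) behaves differently, because a non-stationary input carries evidence about where the origin is. Lee et al. suggest that the spectral off-diagonals learned by an FNO depend on the training distribution. Our results quantify this: *the accuracy of the learned operator is governed by the off-diagonals of the input covariance.*

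### 3.2 A Lower Bound for Position-Dependent Dynamics

Let $\mathcal G=\sum_{|\gamma|\le t}V_\gamma(x)\partial^\gamma$ have bounded real coefficients and order $t<s$. Given an FNO and $0<\varepsilon\le1$, put

$$\lambda=L\log(NB)+\log\frac e\varepsilon,\qquad m=(n\lambda)^{1/d},\qquad I_*=\begin{cases}I(m)+m^{d-2\beta},&\beta>0,\\ m^d\lambda^4,&\beta=0.\end{cases}$$

We track the test function

$$f(u)=\min\Big\{1,\frac{\|\Psi(u)-\mathcal Gu\|}{200\,\varepsilon}\Big\},$$

and write $\langle f\rangle_{\Sigma'}$ for its mean under $\mathcal N(0,\Lambda\Sigma'\Lambda)$. For an operator $K$, set $\tilde K=\Lambda^{-1}K\Lambda^{-1}$ and $\operatorname{sym}K=(K+K^*)/2$.

**Lemma 1 (Weak correlations between disjoint regions are invisible).** *Let $c_0/2\preceq\Sigma'\preceq\|\Sigma\|+c_0$. Let $K$ have a smooth real kernel supported in $E_A\times E_B$, where $E_A,E_B$ are disjoint compact sets, and suppose $\|\tilde K\|\le c_0/4$. Then for $0<\delta\le1/2$,*

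$$\big|\langle f\rangle_{\Sigma'+\operatorname{sym}\tilde K}-\langle f\rangle_{\Sigma'}\big|\lesssim\|\tilde K\|\sqrt{n(\lambda+\log(1/\delta))}+\delta.$$

*Sketch of proof.* Two parties holding complementary regions can evaluate $f$ by exchanging $O(n)$ partial integrals. So short a conversation cannot detect a weak correlation. See Appendix A.2.

**Lemma 2 (Small shifts are invisible).** *Let $\Sigma_h=\tau_h\Sigma\tau_{-h}$. There is $c>0$ such that $|\langle f\rangle_{\Sigma_h}-\langle f\rangle_\Sigma|\le0.05$ whenever $|h|\le cI_*^{-1/2}$.*

*Sketch of proof.* After a statistically small correction, the change in the covariance kernel vanishes to high order on the diagonal. It then splits into pieces covered by Lemma 1, with a different pair of regions for each piece. See Appendix A.3.

**Theorem 1 (Lower bound).** *Let $\mu$ be a law of order $\beta$, and let $\mathcal G$ be as above, with some coefficient not almost everywhere constant. Put $q=4$ if $\mathcal G=\mathcal M_\alpha$ with some $\alpha_j$ odd, and $q=2$ otherwise. Every FNO (1) with $\operatorname{err}(\Psi)\le\varepsilon\le1$ satisfies*

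$$\varepsilon^{-q}\lesssim I_*.$$

*Sketch of proof.* The network must apply different operators under two laws that, by Lemma 2, it cannot tell apart. See Appendix A.4.

For $s>2$, the theorem covers both linear synthetic benchmarks of Lee et al., $x^2-\partial_{xx}$ and $x\partial_x+\partial_{xx}$. The hidden widths of the lifting and projection networks enter only through $\log N$.

## 4 Matching Constructions

### 4.1 The Optimal Size of FNO

**Theorem 2 (Upper bound).** *Let $\mu$ be a law of order $\beta$ and let $\mathcal G=\mathcal M_\alpha$. Fix a finite set $S\subset\mathbb Z^d\setminus\{0\}$ generating $\mathbb Z^d$, and put $J(m)=\min_{l\in S}J_l(m)$. For all large $m$ with $J(m)\ge1$, there is a coordinate-free ReLU FNO of depth $O(1)$, size $\asymp m^d$ and weights at most $m^{O(1)}$ with*

$$\operatorname{err}(\Psi)\lesssim J(m)^{-1/q}.$$

*Sketch of proof.* Products of filtered copies of the input produce approximations of the waves $e^{ix_j}$. Pointwise layers convert these into $x^\alpha$. See Appendix A.5.

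**Corollary 1 (Three regimes).** *Let $\mu$ be non-degenerate of order $\beta$, let $\mathcal G=\mathcal M_\alpha$, and fix a sufficiently large constant $Q$. Let $N(\varepsilon)$ be the least size of a ReLU FNO with $L\le Q$, $B\le N^Q$ and $\operatorname{err}(\Psi)\le\varepsilon$. The following hold for small $\varepsilon$, with constants also depending on $Q$, whether or not the networks are required to be coordinate-free.*

1. *If $\beta<d/2$, then*
$$\frac{\varepsilon^{-qd/(d-2\beta)}}{\log^5(1/\varepsilon)}\lesssim N(\varepsilon)\lesssim\varepsilon^{-qd/(d-2\beta)}.$$
*For $\beta>0$, the power $5$ can be replaced by $1$.*
2. *If $\beta=d/2$, then $\log N(\varepsilon)\asymp\varepsilon^{-q}$. The lower bound holds for every depth and every fixed Lipschitz activation, provided $B\le\exp(N^Q)$.*
3. *If $\beta>d/2$, the errors of all FNOs are bounded below by one positive constant.*

*Proof.* For large $m$, both $I(m)$ and $J(m)$ are comparable to $m^{d-2\beta}$, $\log m$ and $1$ in the three cases. Theorem 2 gives the upper bounds.

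In case 1, an optimal network has $\lambda\lesssim\log(1/\varepsilon)$, and Theorem 1 gives the lower bound. In case 2, $L\le N$ implies $n\lambda\lesssim N^{Q+2}\log(e/\varepsilon)$, while Theorem 1 gives $\log(2+n\lambda)\gtrsim\varepsilon^{-q}$. In case 3, $I_*$ is bounded. ∎

### 4.2 An Exponential Separation from KANO

A KANO layer is $v\mapsto\Phi(\operatorname{Op}(p)P_mv,\,v)$. The symbol $p$ and the pointwise map $\Phi$ are Kolmogorov–Arnold networks (Liu et al., 2024), built from sums and univariate edge functions. Each layer has its own bandwidth $m$. As for FNO, we use exact Fourier coefficients.

**Theorem 3 (Separation).** *Let $d=1$, $s=7/4$, $\mathcal Gu=x^2u$ and*

$$\Sigma=\mathrm{Id}+\tfrac12\langle D\rangle^{-1/4}\cos x\,\langle D\rangle^{-1/4}.$$

*For small $\varepsilon$, a two-layer, single-channel KANO achieves $\operatorname{err}\le\varepsilon$ in (2) with piecewise quadratic edges and $O(\varepsilon^{-4})$ parameters, each of magnitude at most $\exp(O(\varepsilon^{-4}))$. For any fixed $Q$, every FNO with $B\le\exp(N^Q)$ that does so has $N\ge\exp(c\varepsilon^{-2})$, whatever its depth and positional encoding.*

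*Sketch of proof.* The law has the critical order $1/2$, so exponentially many modes must be read. FNO stores a weight for each of them, while KANO describes them all by a short formula. See Appendix A.6.

**Remark 1 (Scope).** The separation concerns parameters and not running time, since this KANO has exponential bandwidth. Our lower bounds treat the continuum architecture (1). They do not apply when a network has coordinates and all examples share a known origin.

## 5 Results on Explicit Input Laws

Let $A$ and $U$ be smooth positive functions, neither invariant under a nonzero translation of $\mathbb T^d$. The Fourier support of such a function generates $\mathbb Z^d$, because every proper subgroup is annihilated by a nonzero translation. The same holds for $A^2$.

**Modulated fields.** Let $u$ be $A$ times the stationary Matérn field. Then $\Sigma=TT^*$ with $T=\Lambda^{-1}A\Lambda$ invertible, and $p=A^2-1$ modulo $S^{-1}$. The law is non-degenerate of order $0$.

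**Fields in a potential.** Let $u$ have covariance $(-\Delta+U)^{-a}$ for an integer $a>d/2$. Expanding the power shows that $\Sigma^{-1}=\Lambda(-\Delta+U)^a\Lambda$ has symbol $1+a(U-1)\langle\xi\rangle^{-2}$ modulo $S^{-3}$. This operator is positive, injective and a compact perturbation of the identity, hence invertible. Thus $p=-a(U-1)\langle\xi\rangle^{-2}$ modulo $S^{-3}$, and the law is non-degenerate of order $2$.

**Table 1:** Optimal size for $\mathcal M_\alpha$, in the sense of Corollary 1.

| Input law | Dimension | $N(\varepsilon)$ |
|---|---|---|
| Modulated field | any $d$ | $\varepsilon^{-q}$, up to logarithms |
| Field in a potential | $d\ge5$ | $\varepsilon^{-qd/(d-4)}$, up to a logarithm |
| Field in a potential | $d=4$ | $\exp(\Theta(\varepsilon^{-q}))$ |
| Field in a potential | $d\le3$ | infinite for small $\varepsilon$ |

For fields in a potential, higher dimension improves the rate. The boundary between $d=3$ and $d=4$ is the known boundary between equivalence and singularity of such measures (Bolin & Kirchner, 2023). What is new is the network size on the singular side.

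**Prescribed correlations.** For a radial function $\kappa(\xi)\in S^{-\beta/2}$ with $0\le\kappa\le1$, put

$$\Sigma=\mathrm{Id}+\frac1{2d}\,\kappa(D)\Big(\sum_j\cos x_j\Big)\kappa(D)\succeq\tfrac12.\tag{3}$$

Then $\hat p(l,\xi)=\kappa(\xi)\kappa(\xi+l)/(4d)$ for $|l|=1$, and the other coefficients vanish. The choice $\kappa=\langle\xi\rangle^{-\beta/2}$ gives every order in every dimension. Other choices show that no rate holds for all learnable laws.

**Corollary 2 (Arbitrarily slow convergence).** *Let $F$ be positive and nondecreasing. In every dimension there is a law of order $d/2$ on which coordinate-free ReLU FNOs approximate $\mathcal M_\alpha$ arbitrarily well, yet for fixed $Q$ and small $\varepsilon$, every FNO with $B\le\exp(N^Q)$ and error at most $\varepsilon$ has $N\ge F(1/\varepsilon)$.*

*Proof.* Take a smooth $\phi$ with values in $[0,1]$, supported in $[1,4]$ and equal to $1$ on $[2,3]$. Choose radii with $r_{k+1}\ge4r_k$ and $r_k\ge(10+F(k))^k$. In (3), use

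$$\kappa(\xi)=\langle\xi\rangle^{-d/4}\sum_k\phi(|\xi|/r_k).$$

Each shell adds an amount comparable to $1$ to both $I$ and $J$. Hence $J(m)\to\infty$, and Theorem 2 gives convergence.

Let $k=\lceil1/\varepsilon\rceil$. Since $I(r_k)\lesssim k$, Theorem 1 forces $n\lambda>r_k$ for small $\varepsilon$. If $N<F(1/\varepsilon)$, this gives $(10+F(k))^k\lesssim kF(k)^{Q+2}$, which is false for large $k$. ∎

## 6 Conclusion

The position bottleneck of FNO is the cost of locating the origin from the input. For the Gaussian laws studied here, that cost is set by the off-diagonals of the covariance and by the parity of the monomial. At the critical order it is exponential at every depth, for weights up to $\exp(N^Q)$, and we have exhibited a task where KANO avoids it in parameter count. We have not determined the optimal polynomial exponent at unbounded depth.

## Appendix A Proofs

### A.1 Notation and preliminaries

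We write $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the Hilbert–Schmidt and trace norms, and $[v]_R$ for $v$ clipped to $[-R,R]$. We use four known facts.

**(F1) Communication** (Hadar et al., 2019, Theorems 4 and 5; see their inequality (10)). Alice holds $(X_k)$ and Bob holds $(Y_k)$, where $(X_k,Y_k)$ are finitely many independent pairs of standard Gaussians with correlation $\varrho$. For any interactive protocol using at most $b$ bits, the transcript laws satisfy $D_{\rm KL}(P^\varrho\|P^0)\le\varrho^2b$. By Pinsker's inequality, their total variation distance is at most $|\varrho|\sqrt b$.

**(F2) Gaussian comparison.** If $\Sigma',\Sigma''\succeq c_0/4$, the laws $\mathcal N(0,\Lambda\Sigma'\Lambda)$ and $\mathcal N(0,\Lambda\Sigma''\Lambda)$ have total variation distance $\lesssim\|\Sigma'-\Sigma''\|_{\rm HS}$. This follows from the Gaussian relative entropy formula and Pinsker's inequality.

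**(F3) Coupling** (Powers & Størmer, 1970). Positive trace-class operators satisfy $\|C^{1/2}-C'^{1/2}\|_{\rm HS}^2\le\|C-C'\|_{\rm tr}$. Applying both square roots to one white noise therefore couples the two Gaussian laws with mean squared distance at most $\|C-C'\|_{\rm tr}$.

**(F4) Symbol calculus** (Ruzhansky & Turunen, 2010, Chapter 4). Composition maps $S^r\times S^{r'}$ continuously into $S^{r+r'}$, and agrees with the product of symbols modulo $S^{r+r'-1}$. Operators of order zero are bounded on $L^2$. The inverse of an invertible elliptic operator of order zero again has a symbol in $S^0$.

### A.2 Proof of Lemma 1

**Step 1 – Sharing the input.** Put $\rho=\|\tilde K\|$, which we may assume positive. Take a real singular value decomposition $\tilde K=\sum_k\rho_k\,\phi_k\otimes\psi_k$ with $0<\rho_k\le\rho$. The identities

$$\rho_k\Lambda\phi_k=K\Lambda^{-1}\psi_k,\qquad\rho_k\Lambda\psi_k=K^*\Lambda^{-1}\phi_k$$

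show that $\Lambda\phi_k$ and $\Lambda\psi_k$ are smooth and supported in $E_A$ and $E_B$ respectively. The series converges in Hilbert–Schmidt norm, so by (F2) it suffices to treat its finite truncations.

Set

$$u=u_0+\frac{\sqrt{c_0}}2\sum_k\Big(\frac{\rho_k}\rho X_k\Lambda\phi_k+Y_k\Lambda\psi_k\Big),$$

where $u_0\sim\mathcal N(0,\Lambda\Sigma^\circ\Lambda)$ is independent of $(X,Y)$ and

$$\Sigma^\circ=\Sigma'-\frac{c_0}4\sum_k\Big(\frac{\rho_k^2}{\rho^2}\,\phi_k\otimes\phi_k+\psi_k\otimes\psi_k\Big)\succeq0.$$

For $\varrho=0$, the covariance of $u$ is $\Lambda\Sigma'\Lambda$. For $\varrho=2\rho/c_0\le1/2$, it is $\Lambda(\Sigma'+\operatorname{sym}\tilde K)\Lambda$.

Reveal $u_0$ to both parties. Alice then knows $u$ on the open set $\mathbb T^d\setminus E_B$, and Bob knows it on the open set $\mathbb T^d\setminus E_A$. Assign the region $E_A$ to Alice and its complement to Bob. Since $\mathcal G$ is local, each knows $u$ and $\mathcal Gu$ on their own region.

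**Step 2 – Evaluating the network.** At each layer, both parties announce their region's contribution to the required Fourier coefficients. They clip each real number to $[-M,M]$ and round it to a multiple of $1/M$. Each adds the two announcements and evaluates (1) on their own region. Call the resulting functions $v'_k$.

Each layer is $(NB)^C$-Lipschitz on $L^2$ and maps zero to a function of norm at most $(NB)^C$. Rounding changes its output by at most $(NB)^C/M$. By induction, as long as no clipping occurs,

$$\|v'_k\|\le e^{C\lambda}(1+\|u\|),\qquad\|v'_k-v_k\|\le e^{C\lambda}/M.$$

Take $M=e^{C'\lambda}/\delta$ with $C'$ large. On the event $\|u\|\le1/\delta$, no clipping occurs and $\|v'_L-\Psi(u)\|\le\varepsilon\delta$.

Finally, each party announces the norm of $(v'_L-\mathcal Gu)/(200\varepsilon)$ on their region, capped at $1$ and rounded to precision $\delta$. On the same event, these two numbers determine $f(u)$ within $O(\delta)$. The whole protocol uses $b\lesssim n(\lambda+\log(1/\delta))$ bits.

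**Step 3 – Comparing the means.** Under both laws, $\mathbb P(\|u\|>1/\delta)\lesssim\delta$. So one $[0,1]$-valued function of the transcript approximates $f$ with mean absolute error $O(\delta)$ under both. Apply (F1) conditionally on $u_0$, and average over $u_0$. ∎

### A.3 Proof of Lemma 2

We may assume $|h|\le1$. Put $\Gamma=\Sigma_h-\Sigma$ and $\nu=2s+\beta>0$. The symbol of $\Gamma$ is $p(x-h,\xi)-p(x,\xi)$. By (F4), $\Lambda\Gamma\Lambda=\operatorname{Op}(p^\sharp)$, where every $S^{-d-\nu}$ seminorm of $p^\sharp$ is $O(|h|)$.

Choose $j_0\ge0$ with $2^{j_0}\le m<2^{j_0+1}$, and let $j_1=j_0+\lceil C_1\lambda\rceil$, with $C_1$ fixed in Step 5. Let $\chi$ be smooth and radial, with values in $[0,1]$, equal to $1$ for $|z|\le1$ and to $0$ for $|z|\ge2$. Write $\chi_j(z)=\chi(2^jz)$.

**Step 1 – Decomposing the covariance change.** Let $K^{\rm low}=\Lambda\Gamma\Lambda\,\chi(2^{-j_0}D)$. In the variables $x$ and $z=x-y\in\mathbb T^d$, the rest of $\Lambda\Gamma\Lambda$ has kernel $H=\sum_{k>j_0}H_k$, where

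$$H_k(x,z)=\sum_\xi p^\sharp(x,\xi)\big(\chi(2^{-k}\xi)-\chi(2^{1-k}\xi)\big)e^{i\xi\cdot z}.$$

These kernels are real. Poisson summation and integration by parts in $\xi$ give, for all $\gamma,\gamma'$ and $r\ge0$,

$$|\partial_x^{\gamma'}\partial_z^\gamma H_k|\lesssim|h|\,2^{-k(\nu-|\gamma|)}(1+2^k|z|)^{-r}.\tag{4}$$

Let $T_k$ consist of the Taylor terms of $H_k$ at $z=0$ of degree strictly less than $\nu$. By (4), $T=\sum_{k>j_0}T_k$ converges. Define

$$K^{\rm mid}=(1-\chi_{j_0})H+\chi_{j_0}T,\qquad K_j=(\chi_j-\chi_{j+1})(H-T),\qquad K^{\rm tail}=\chi_{j_1}(H-T).$$

The cutoffs telescope and $\Lambda\Gamma\Lambda$ is symmetric, so

$$\Lambda\Gamma\Lambda=\operatorname{sym}\Big(K^{\rm low}+K^{\rm mid}+\sum_{j=j_0}^{j_1-1}K_j+K^{\rm tail}\Big).\tag{5}$$

**Step 2 – The smooth pieces.** Since $\|\Gamma e_\xi\|\le|h|\,\|\nabla_xp(\cdot,\xi)\|$,

$$\|\tilde K^{\rm low}\|_{\rm HS}^2\le|h|^2I(2m)\lesssim|h|^2I_*.$$

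Sum (4) with $r=|\gamma|+d$ on $|z|\ge2^{-j_0}$, and use (4) at $z=0$ for the coefficients of $T$. This gives

$$|\partial_{x,y}^\gamma K^{\rm mid}|\lesssim|h|\,2^{-j_0(\nu-|\gamma|)}(1+2^{j_0}|z|)^{-d}.$$

Hence $\|K^{\rm mid}\|_{H^r(\mathbb T^{2d})}\lesssim|h|\,2^{j_0(r-\nu-d/2)}$ for integers $r\ge0$, and by interpolation for real $r\ge0$. Taking $r=2a$,

$$\|\tilde K^{\rm mid}\|_{\rm HS}\le\|K^{\rm mid}\|_{H^{2a}}\lesssim|h|\,m^{d/2-\beta}\le|h|\sqrt{I_*}.$$

**Step 3 – Bounds on each shell.** The kernel $K_j$ is supported where $1/2\le2^j|z|\le2$. On this shell we compare $\partial_z^\gamma(H_k-T_k)$ with $G=|h|\,2^{-j(\nu-|\gamma|)}$. Put $\nu'=\lceil\nu\rceil$.

- If $k\le j$ and $|\gamma|\le\nu'$, Taylor's theorem and (4) bound it by $C|h|\,2^{k(\nu'-\nu)}2^{-j(\nu'-|\gamma|)}\le CG$.
- If $k\le j$ and $|\gamma|>\nu'$, the derivative of $T_k$ vanishes, and (4) bounds it by $CG$.
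- If $k>j$, then (4) with $r=|\gamma|$ gives $|\partial_z^\gamma H_k|\lesssim G\,2^{-(k-j)\nu}$. Also $|\partial_z^\gamma T_k|\lesssim G\,2^{-(k-j)(\nu-\nu'+1)}$. Both bounds are summable in $k$.

The same estimates hold after differentiating in $x$. Summing over $k>j_0$,

$$|\partial_{x,y}^\gamma K_j|\lesssim|h|\,(j-j_0+1)\,2^{-j(\nu-|\gamma|)}.\tag{6}$$

**Step 4 – Separating the two variables.** Fix a finite smooth partition of unity $\{\theta_\iota\}$ on $\mathbb T^d$ whose supports have diameter less than $1/4$. Split $K_j$ into the pieces

$$K_{j\iota\iota'}(x,y)=\theta_\iota(2^jx)\,K_j(x,y)\,\theta_{\iota'}(2^jy).$$

On the support of $K_j$, the points $2^jx$ and $2^jy$ have torus distance at least $1/2$. A piece therefore vanishes unless $\theta_\iota$ and $\theta_{\iota'}$ have disjoint supports. Thus every nonzero piece is supported in a product of two disjoint compact sets.

Each piece obeys (6), and the sections of its support have measure $O(2^{-jd})$. For integers $r\ge0$, Schur's test applied to its derivatives gives

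$$\|K_{j\iota\iota'}\|_{H^{-r}\to H^r}\lesssim|h|\,(j-j_0+1)\,2^{j(2r-d-\nu)}.$$

Interpolating to $r=a$ yields $\|\tilde K_{j\iota\iota'}\|\lesssim|h|\,(j-j_0+1)\,2^{-j\beta}$.

The sum of these norms is $O(|h|m^{-\beta})$ if $\beta>0$, and $O(|h|\lambda^2)$ if $\beta=0$. Since $n\lambda=m^d$, in both cases

$$\sqrt{n\lambda}\sum_{j,\iota,\iota'}\|\tilde K_{j\iota\iota'}\|\lesssim|h|\sqrt{I_*}.\tag{7}$$

**Step 5 – The tail.** Starting from $\Sigma$, add the symmetric parts of $\tilde K^{\rm low}$, $\tilde K^{\rm mid}$ and the $\tilde K_{j\iota\iota'}$, one at a time. Call the result $\Sigma_*$. For any value of $C_1$, Step 2 and (7) show that the added norms sum to at most $c_0/4$ once $|h|\sqrt{I_*}$ is small enough. Every intermediate operator then meets the bounds required in Lemma 1.

Put $\Lambda_t=\langle D\rangle^t\Lambda$, which is Hilbert–Schmidt because $t<s$. By (5),

$$Z:=\Lambda_t(\Sigma_h-\Sigma_*)\Lambda_t=\langle D\rangle^t(\operatorname{sym}K^{\rm tail})\langle D\rangle^t.$$

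The kernel $K^{\rm tail}$ is uniformly bounded and supported in $|z|\le2^{1-j_1}$, so its Hilbert–Schmidt norm is $O(2^{-j_1d/2})$. For any $M\ge1$,

$$\begin{aligned}\|Z\|_{\rm tr}&\le\|P_MZP_M\|_{\rm tr}+2\|(\mathrm{Id}-P_M)\Lambda_t\|_{\rm HS}\,\|\Sigma_h-\Sigma_*\|\,\|\Lambda_t\|_{\rm HS}\\&\lesssim M^{2t+d/2}\,2^{-j_1d/2}+M^{-(s-t)}.\end{aligned}$$

Choosing $M^{2t+d/2}=2^{j_1d/4}$ gives $\|Z\|_{\rm tr}\lesssim2^{-c'j_1}$, with constants independent of $C_1$.

The function $f$ is $e^{C\lambda}$-Lipschitz on $H^t$. By (F3), we can therefore fix $C_1$ so that $|\langle f\rangle_{\Sigma_h}-\langle f\rangle_{\Sigma_*}|\le0.01$.

**Step 6 – Adding the changes.** Apply (F2) to the two smooth pieces, and Lemma 1 to each of the $O(\lambda)$ remaining pieces. Take $\delta=c''/\lambda$, with $c''$ so small that the additive errors total at most $0.01$. Then $\log(1/\delta)\lesssim\lambda$, and Step 2 and (7) give

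$$|\langle f\rangle_{\Sigma_h}-\langle f\rangle_\Sigma|\le C|h|\sqrt{I_*}+0.02.$$

This is at most $0.05$ when the constant $c$ in the lemma is small enough. ∎

### A.4 Proof of Theorem 1

We use Le Cam's two-point method. Fix $h$ with $|h|\le cI_*^{-1/2}$. Let $\mu_h$ be the law of $\tau_hu$, and put $\mathcal G_h=\tau_h\mathcal G\tau_{-h}$.

**Step 1 – Two accurate positions.** For some $y$, the integrands in (2) at $y$ and $y+h$ sum to at most $2\varepsilon^2$. Replace $\Psi$ by $\tau_{-y}\Psi\tau_y$, which only translates the biases. Then

$$\mathbb E_\mu\|\Psi(u)-\mathcal Gu\|\le\sqrt2\,\varepsilon,\qquad\mathbb E_{\mu_h}\|\Psi(u)-\mathcal G_hu\|\le\sqrt2\,\varepsilon.$$

Thus $\langle f\rangle_\Sigma\le0.01$, and Lemma 2 gives $\langle f\rangle_{\Sigma_h}\le0.06$.

**Step 2 – The two targets must be close.** Let $Y=(\mathcal G-\mathcal G_h)u$ with $u\sim\mu_h$. The triangle inequality gives

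$$\mathbb E\min\{1,\|Y\|/(200\varepsilon)\}\le0.07<1/12.$$

Since $Y$ is a centered Gaussian vector, $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge\frac12\mathbb E\|Y\|^2$ with probability at least $1/12$. Hence $\mathbb E\|Y\|^2<2(200\varepsilon)^2$. As $\Sigma_h\succeq c_0$,

$$\omega(h):=\|(\mathcal G-\mathcal G_h)\Lambda\|_{\rm HS}\lesssim\varepsilon.$$

**Step 3 – Choosing the shift.** Translations commute with $\Lambda$, so $\omega$ is subadditive. Some $h_0$ has $\omega(h_0)>0$, because a coefficient is not constant. Take $h=h_0/k$ with the least admissible integer $k\ge1$. Then $\omega(h)\ge\omega(h_0)/k\gtrsim I_*^{-1/2}$, which proves the case $q=2$.

Now let $\mathcal G=\mathcal M_\alpha$ with $\alpha_j$ odd, and take $h$ along the $j$-th axis with $|h|\asymp I_*^{-1/2}$. The periodic extension of $x^\alpha$ jumps across $x_j=\pm\pi$. Integrating over the adjacent strip of width $|h|$,

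$$\omega(h)=\|\Lambda\|_{\rm HS}\,\|x^\alpha-\tau_hx^\alpha\|\gtrsim|h|^{1/2}\asymp I_*^{-1/4}.\qquad∎$$

### A.5 Proof of Theorem 2

Write $w=\Lambda^{-1}u$, $J_l=J_l(m)$, $\eta=J(m)^{-1/2}$ and $\delta=m^{-d/2}$. Since $p$ is bounded, $\delta\lesssim\eta\le1$. The network will be coordinate-free, so it suffices to consider $y=0$ in (2).

**Step 1 – A statistic that detects position.** For $l\in S$ and $m\ge|l|$, define

$$g=P_{2m}w,\qquad g_l=\sum_{|\xi|\le m}\hat p(l,\xi)\,\hat w(\xi)\,e_\xi,$$

$$z_l=\frac{\widehat{g\bar g_l}(l)}{J_l}=\frac1{J_l}\sum_{|\xi|\le m}\overline{\hat p(l,\xi)}\,\hat w(\xi+l)\,\overline{\hat w(\xi)}.$$

We have $\mathbb E[\hat w(\xi+l)\overline{\hat w(\xi)}]=\hat p(l,\xi)$, so $\mathbb Ez_l=1$. The real and imaginary parts of $z_l$ are Gaussian quadratic forms whose matrices have Hilbert–Schmidt norm at most $J_l^{-1/2}$. Their variances are therefore at most $2\|\Sigma\|^2/J_l$. Equivalence of moments for Gaussian polynomials gives $\|z_l-1\|_{L^4(\mathbb P)}\lesssim\eta$.

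**Step 2 – Computing it with an FNO.** Interpolate the square function linearly on $[-R,R]$ with mesh $\sqrt\delta$. By polarization, a fixed-depth ReLU block of width $O(R/\sqrt\delta)$ computes $[v]_R[v']_R$ within $\delta$. For $R\le m^{d/4}$, its width is $O(m^{d/2})$ and its size is $O(m^d)$. Between blocks we return to a bounded number of channels, passing signed values as $v=v_+-(-v)_+$ and complex values as real pairs.

One Fourier layer produces $u$, $m^{-d/2}g$ and the $J_l^{-1/2}g_l$. At each point these are centered Gaussians of bounded variance. With $R=m^{d/4}$, Gaussian tails show that the blocks compute $m^{-d/2}J_l^{-1/2}g\bar g_l$ with $L^4(\mathbb P)$ error $O(\delta)$ at each point.

A second Fourier layer keeps mode $l$ and multiplies it by $m^{d/2}J_l^{-1/2}$. Its output is $z'_le_l$, where $\|z'_l-1\|_{L^4(\mathbb P)}\lesssim\eta$.

Since $S$ generates $\mathbb Z^d$, each $e^{ix_j}$ is a fixed product of the $e_l$ and their conjugates. Clipped multiplication with $R=1$ is Lipschitz. So boundedly many further blocks produce functions $\zeta_j$ with

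$$\sup_x|\zeta_j(x)-e^{ix_j}|\le Z:=C\Big(\eta+\sum_{l\in S}|z'_l-1|\Big).$$

Here $Z\ge\eta$ and $\|Z\|_{L^4(\mathbb P)}\lesssim\eta$.

**Step 3 – Recovering the monomial.** The function $\varphi(v)=\arccos([v]_1/\sqrt2)-\pi/4$ is Lipschitz. Checking $|x_j|\le\pi/2$ and $|x_j|\ge\pi/2$ separately shows that

$$|x_j|=\varphi(\cos x_j-|\sin x_j|)+\varphi(\cos x_j+|\sin x_j|).$$

Interpolating $\varphi$ with $O(1/\delta)$ neurons therefore recovers $|x_j|$ from $\zeta_j$ within $O(Z)$. Moreover, $[\operatorname{Im}\zeta_j/\eta]_1=\operatorname{sign}x_j$ outside the set $\{|\sin x_j|<2Z\}$, which has measure $O(Z)$.

Multiply the factors $|x_j|^{\alpha_j}$, and the signs for odd $\alpha_j$, using blocks with a fixed clipping level. This gives a uniformly bounded function $V$. If all $\alpha_j$ are even, $\|V-x^\alpha\|^2\lesssim Z^2$. Otherwise $\|V-x^\alpha\|^2\lesssim\min\{1,Z^2+Z\}\lesssim Z$. In both cases the bound is $O(Z^{4/q})$.

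**Step 4 – The output.** A last block, with $R=m^{d/4}$, multiplies $V$ by $u$.

The field $\langle D\rangle^{s/2}u$ has bounded pointwise variance, so each of its $L^r$ norms with $r<\infty$ has all moments. Sobolev embedding with $r>2d/s$ gives $\mathbb E\|u\|_\infty^4<\infty$. By Cauchy–Schwarz,

$$\operatorname{err}(\Psi)\lesssim\delta+\big(\mathbb E\,\|u\|_\infty^2Z^{4/q}\big)^{1/2}\lesssim\eta^{2/q}=J(m)^{-1/q}.$$

There are boundedly many layers. The first has size $\asymp m^d$, the others have size $O(m^d)$, and all weights are at most $m^{O(1)}$. ∎

### A.6 Proof of Theorem 3

The law is (3) with $\kappa=\langle\xi\rangle^{-1/4}$. It is non-degenerate of order $1/2$, so Corollary 1 gives the FNO bound.

**Step 1 – The statistic.** Since $a=9/4$, the field $g=(1+D^2)P_mu$ equals $\kappa(D)P_mw$. As in Step 1 of A.5,

$$\gamma_m:=\mathbb E\,\widehat{g^2}(1)=\frac14\sum_{-m\le\xi<m}\kappa(\xi)^2\kappa(\xi+1)^2\asymp\log m,$$

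and $z=\widehat{g^2}(1)/\gamma_m$ satisfies $\|z-1\|_{L^2(\mathbb P)}\lesssim(\log m)^{-1/2}$. Also $\mathbb E\,g(x)^2\lesssim m^{1/2}$, so $\mathbb E\|g^2\|^2\lesssim m$.

**Step 2 – Storing it in a high mode.** The first layer has integer bandwidth $m$ and

$$p_1(x,\xi)=(1+\xi^2)\cos(mx),\qquad\Phi_1(b,v)=v+b^2/m.$$

On input $\tau_yu$, it outputs $v_1=\tau_yu+m^{-1}\cos^2(mx)(\tau_yg)^2$. Because $g^2$ has bandwidth $2m$,

$$\hat v_1(2m+1)=\widehat{\tau_yu}(2m+1)+\frac{\gamma_m}{4m}\,z\,e^{-iy}.$$

**Step 3 – Reading it back.** The second layer has bandwidth $2m+1$ and

$$p_2(x,\xi)=\frac{2m}{\gamma_m}\Big((\xi-2m)_+e^{-2imx}+(-\xi-2m)_+e^{2imx}\Big),\qquad\Phi_2(b,v)=v\,\arccos^2[b]_1.$$

Only the modes $\pm(2m+1)$ contribute, so its linear part is

$$b(x)=\operatorname{Re}\big(ze^{i(x-y)}\big)+O\big(m|\hat u(2m+1)|\big).$$

The last term has $L^2(\mathbb P)$ norm $O(m^{-5/4})$. Thus $Z=\sup_x|b(x)-\cos(x-y)|$ satisfies $\|Z\|_{L^2(\mathbb P)}\lesssim(\log m)^{-1/2}$, uniformly in $y$.

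The function $\arccos^2[\,\cdot\,]_1$ is bounded and $\frac12$-Hölder, and it sends $\cos(x-y)$ to $\tau_y(x^2)$. The output error is therefore $O(Z^{1/2}\|u\|+\|g^2\|/m)$. By Cauchy–Schwarz, $\operatorname{err}\lesssim(\log m)^{-1/4}$.

**Step 4 – Counting parameters.** Products are exact with quadratic edges. Replace $e^{imx}$ by $(1+imx/2^k)^{2^k}$ with $2^k\asymp m^6$, and obtain $\cos(mx)$ and $e^{\pm2imx}$ by taking real parts, squaring and conjugating. This has uniform error $O(m^{-4})$ and takes $O(\log m)$ quadratic edges.

The replacement changes $v_1$ by $O(m^{-5}\|g^2\|)$ in $L^2$, and changes $b$ uniformly by $O(m^{-3}(\|u\|+\|g^2\|))$. The bound in Step 3 is unaffected.

Finally, $\arccos^2$ is monotone and Hölder. A linear spline with $O(1/\varepsilon)$ knots and slopes polynomial in $1/\varepsilon$ approximates it within a small multiple of $\varepsilon$. Taking $\log m$ to be a large multiple of $\varepsilon^{-4}$ gives error at most $\varepsilon$ with $O(\varepsilon^{-4})$ parameters, each of magnitude at most $m^{O(1)}$. ∎
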